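# What Does the Metric Realization Realize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The categorical motivation of the UMAP algorithm rests on Spivak's metric realization of fuzzy simplicial sets. Wegmann recently corrected this construction and presented it as a quotient of scaled $\ell_1$-simplices. We strengthen his description in three ways. First, we give an exact transport formula for the quotient metric. It shows that distances between an $m$-cell and an $n$-cell depend only on the $(m+n+1)$-skeleton, and this bound is sharp. Second, we give a local criterion under which the geometric and the metric realization are weakly homotopy equivalent over every open set. For countable simplicial sets the criterion is also necessary. Third, for every extended pseudo-metric space $M$, the length space of $M$ is an isometric retract of the realized singular nerve of $M$, and the retraction is a weak homotopy equivalence.

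## 1 Introduction

McInnes, Healy and Melville [12] motivate their algorithm UMAP by an adjunction between fuzzy simplicial sets and extended pseudo-metric spaces, which goes back to Spivak [16]. Wegmann [17] repaired the construction. His main result [17, Section 4.3] describes both functors explicitly. The metric realization is the quotient
$$R(S)=\coprod_{s\in S}\Delta^{s}\Big/\sim,$$
where $\Delta^s$ is a standard simplex whose $\ell_1$ metric is multiplied by the norm $\|s\|$. The singular nerve $\mathrm{Sing}(M)$ consists of the Lipschitz simplices of $M$.

This description leaves the distances of $R(S)$ as infima over chains of arbitrary points in simplices of arbitrary dimension. It also leaves open whether the adjunction preserves topological information, as its classical model does [13]. We compute the metric and prove the corresponding homotopy theorems.

Section 2 fixes the notation. Section 3 derives the distance formula and uses it to describe small balls.

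Section 4 compares the metric and the geometric realization. Its main tool is a deformation whose estimates depend neither on the dimension of $S$ nor on an upper bound for its norms.

Section 5 applies this deformation to the counit of the adjunction. Section 6 discusses what the results mean for UMAP.

### 1.1 Questions Left Open by Wegmann [17] and Earlier Work

1. **What are the distances?** For the variant of the realization that keeps only the vertices of each simplex, Jardine showed that the metric is the shortest path metric of the 1-skeleton [10, Proposition 7 and Lemma 11]. Mole proved the same for distances between vertices of an unweighted $\ell_1$ simplicial complex [15, Lemma 2.4]. Barth et al. [1] also study Spivak's functors, with a view to data analysis.

   Theorem 3.2 gives an exact formula for any two points in the realization of any simplicial normed set. For points of an $m$-cell and an $n$-cell it involves only the $(m+n+1)$-skeleton, and Example 3.4 shows that no smaller skeleton suffices. The case $m=n=0$ is the shortest path metric.

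2. **Does $R(S)$ have the homotopy type of $S$?** Dowker [5] showed that the weak and the standard metric topology of a simplicial complex are homotopy equivalent. Drinfeld [6] defined a different metric on the realization of a simplicial set and noted that it induces the usual topology in the finite case. Marin [11] studies a realization by random variables.

   Theorem 4.6 gives a local condition under which $|S|\to R(S)$ is a weak homotopy equivalence over every open set. For countable $S$ this condition is necessary and sufficient. It holds for every simplicial set with a constant positive norm. Even in that case, "weak" cannot be omitted (Example 4.8), so Dowker's theorem does not carry over verbatim.

3. **Can $M$ be recovered from $R(\mathrm{Sing}(M))$?** For topological spaces the counit is a weak homotopy equivalence [13]. Theorem 5.3 shows that the metric counit is always a weak homotopy equivalence onto the length space of $M$. No hypothesis on $M$ is needed. In particular, the theorem covers spaces whose Lipschitz simplices form a simplicial set of the wrong homotopy type (Remark 5.4).

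## 2 Background

We recall the description of the two functors from [17], together with some standard facts about geometric realizations.

### 2.1 The Metric Realization and the Singular Nerve

We regard $\Delta^n$ as the set of probability vectors on $[n]=\{0,\dots,n\}$, with the $\ell_1$ metric, and write $x(A)=\sum_{i\in A}x_i$. A map $c$ of finite sets induces a non-expansive pushforward $c_*$ of probability vectors.

**Definition 2.1:** A **simplicial normed set** is a simplicial set $S$ with a number $\|s\|\in[0,\infty)$ for each simplex, such that $\|\theta^*s\|\le\|s\|$ for all monotone $\theta:[m]\to[n]$ and $s\in S_n$.

These are the simplicial classical normed sets of [17]. They correspond to fuzzy simplicial sets through the membership strength $e^{-\|s\|}$, so all our results apply to the fuzzy version of the realization [17, Section 4.4].

**Definition 2.2:** [17, Sections 4.1 and 4.3] A **chain** is a finite sequence of pairs $(s,x)$, with $s\in S_n$ and $x\in\Delta^n$ for varying $n$, in which every step is

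- a **segment** from $(u,z)$ to $(u,z')$, of length $\|u\|\,\|z-z'\|_1$, or
- an **identification** between $(\theta^*u,z)$ and $(u,\theta_*z)$, in either order, of length $0$.

Let $[s,x]$ be the class of $(s,x)$ modulo identifications. The **metric realization** $R(S)$ is the set of these classes, where the distance $d=d_S$ is the infimum of the lengths of connecting chains.

Thus a map out of $R(S)$ is $L$-Lipschitz as soon as it is $L\|s\|$-Lipschitz on $\Delta^n$ for each nondegenerate $s\in S_n$.

The norms of vertices and of their degeneracies do not affect $d$, since these simplices are mapped to points. *We set these norms to $0$ throughout.* We say that $S$ has **constant norm** $b$ if all other simplices have norm $b$. For vertices $v,w$, let $d_{\mathrm{gr}}(v,w)$ be the infimum of $\sum\|e_i\|$ over undirected edge paths from $v$ to $w$.

**Definition 2.3:** [17, Section 4.3] For an extended pseudo-metric space $M$, the **singular nerve** $\mathrm{Sing}(M)$ has the Lipschitz maps $\sigma:\Delta^n\to M$ as $n$-simplices, normed by their best Lipschitz constants. It is right adjoint to $R$, with counit $\mathrm{ev}[\sigma,x]=\sigma(x)$.

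### 2.2 The Two Topologies

The set $R(S)$ with the CW topology is the geometric realization $|S|$. The identity $|S|\to R(S)$ is continuous. We call a map into this set **CW-continuous** if it is continuous into $|S|$, and **continuous** if it is continuous into $R(S)$. We write $U_{\mathrm{cw}}$ for a subset $U$ with the topology induced from $|S|$, and $B(p,r)$ for open $d$-balls.

Two continuous maps at pointwise distance $0$ are homotopic, by a homotopy that jumps from one to the other.

Let $\langle s\rangle$ be the simplicial subset generated by $s\in S_n$, and let $s|_A$ be the face spanned by a nonempty set $A\subseteq[n]$. The simplices of norm $<a$ and of norm $\le a$ form simplicial subsets $S^{<a}$ and $S^{\le a}$. A simplicial set is **finite** if it has finitely many nondegenerate simplices.

**Remark 2.4:** We use the following standard facts.

1. Every point $p$ has a unique **normal form** $[s,x]$ with $s$ nondegenerate and all $x_i>0$ [13]. We call $s$ the **carrier** of $p$ and put $\|p\|=\|s\|$. If also $p=[t,y]$, then $s\in\langle t\rangle$, and $t=s$ implies $y=x$.
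2. Every compact subset of $|S|$ lies in $|T|$ for a finite $T\subseteq S$.
3. For $A\subseteq T$, an open neighborhood of $|A|$ in $|T|$ strongly deformation retracts onto $|A|$ [8, Proposition A.5]. This deformation pushes points radially towards the boundaries of their cells, so it does not increase $\|p\|$.

## 3 The Metric of the Metric Realization

A point $[s,x]$ is a distribution of mass on the vertices of $s$, and a chain moves this mass. We show that it suffices to cut the mass into a bounded number of pieces at the start and then move the pieces one at a time.

### 3.1 The Distance Formula

**Definition 3.1:** Let $\mu$ be a probability vector with positive entries on a finite set $E$ of **tokens**.

- A **configuration** $[u;c]$ is a class of pairs of a simplex $u\in S_k$ and an arbitrary map $c:E\to[k]$, under the equivalence relation generated by $(\theta^*u,c)\sim(u,\theta\circ c)$.
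- If $c,c':E\to[k]$ differ at exactly one token $e$, there is a **move** in $u$ from $[u;c]$ to $[u;c']$. Its cost is $2\mu_e\|u\|$.
- The distance $D_\mu$ of two configurations is the infimum of the total costs of sequences of moves between them.

For $x\in\Delta^m$ and $y\in\Delta^n$, the probability vectors on $[m]\times[n]$ with marginals $x$ and $y$ are called couplings. They form a polytope, and we write $\Pi(x,y)$ for its finite set of extreme points. The marginal constraints have rank $m+n+1$, so each $\mu\in\Pi(x,y)$ has at most $m+n+1$ nonzero entries. We take the support of $\mu$ as the set of tokens. It comes with projections $\mathrm{pr}_1$ to $[m]$ and $\mathrm{pr}_2$ to $[n]$.

**Theorem 3.2:** Let $S$ be a simplicial normed set. For all $s\in S_m$, $t\in S_n$, $x\in\Delta^m$ and $y\in\Delta^n$,
$$d([s,x],[t,y])=\min_{\mu\in\Pi(x,y)}D_\mu\big([s;\mathrm{pr}_1],[t;\mathrm{pr}_2]\big).$$

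**Proof:** The assignment $[u;c]\mapsto[u,c_*\mu]$ is well defined. It turns a move into a segment whose length is the cost of the move. This proves "$\le$".

Conversely, let $(s_l,x_l)_{0\le l\le r}$ be a chain of length $L$ from $(s,x)$ to $(t,y)$, with $s_l\in S_{n_l}$. Call a sequence of indices $i_l\in[n_l]$ a *thread* if it respects the identifications: at a step between $(\theta^*u,z)$ and $(u,\theta_*z)$, the map $\theta$ sends the index at $\theta^*u$ to the index at $u$. The cost of a thread is the sum of $2\|s_l\|$ over the segments at which $i_l\ne i_{l+1}$. Let $C_{ij}\in[0,\infty]$ be the least cost of a thread from $i$ to $j$.

For each step we choose a coupling of $x_l$ and $x_{l+1}$. At an identification we take the coupling supported on the graph of $\theta$. At a segment we take a coupling with diagonal entries $\min(x_{l,i},x_{l+1,i})$, whose off-diagonal mass is $\frac12\|x_l-x_{l+1}\|_1$. The Markov chain with these consecutive joint laws is a random thread of expected cost $L$. The law $\nu$ of $(i_0,i_r)$ is therefore a coupling of $x$ and $y$ with
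$$\sum_{\nu_{ij}>0}\nu_{ij}C_{ij}\le L.$$
Now $\nu$ is a convex combination of extreme couplings whose supports lie in that of $\nu$. One of them, say $\mu$, satisfies the same inequality.

Let each token $(i,j)$ of $\mu$ follow a cheapest thread from $i$ to $j$. This defines maps $c_l:E\to[n_l]$ with $c_0=\mathrm{pr}_1$ and $c_r=\mathrm{pr}_2$. At an identification, the configuration $[s_l;c_l]$ does not change. At a segment, we pass from $c_l$ to $c_{l+1}$ by moving the tokens one at a time in $s_l$. The total cost is $\sum_{(i,j)\in E}\mu_{ij}C_{ij}\le L$. $\square$

**Corollary 3.3:** Let $p\in|\mathrm{sk}_mS|$ and $q\in|\mathrm{sk}_nS|$, and put $T=\mathrm{sk}_{m+n+1}S$.

1. We have $d_S(p,q)=d_T(p,q)$.
2. If $T$ is finite and $d_S(p,q)<\infty$, then a chain attains this distance.
3. For vertices $v,w$ we have $d_S(v,w)=2d_{\mathrm{gr}}(v,w)$.

**Proof:** A move from $c$ to $c'$ in $u$ can be made, at no greater cost, in the face spanned by $c(E)\cup c'(E)$. This face has at most $m+n+2$ vertices. The resulting segments lie in $T$, and their consecutive endpoints agree in $|T|\subseteq|S|$. This proves 1.

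If $T$ is finite, there are finitely many such moves, so $D_\mu$ is a shortest path distance in a finite graph. This proves 2. With one token, the configurations are the vertices and these moves are the edges, which proves 3. $\square$

**Example 3.4:** For all $m,n\ge0$, the number $m+n+1$ in Corollary 3.3 (1) cannot be lowered.

**Proof:** Let $S$ be the simplex with vertices $a_0,\dots,a_m,b_0,\dots,b_n$. Give a face of positive dimension norm $2$ if it contains $a_0$, and norm $1$ otherwise. Let $y$ be the barycenter of the face $b_0\dots b_n$. Let $x$ be an interior point of the face $a_0\dots a_m$ whose $a_0$-coordinate satisfies $x_0>n/(n+1)$. Moving first the mass at $a_0$ and then the remaining mass gives a chain from $x$ to $y$ of length $4x_0+2(1-x_0)=2+2x_0$.

Let $h$ be the affine function with $h(a_0)=0$, $h(a_i)=1$ for $i\ge1$, and $h(b_j)=2$. Consider a segment from $z$ to $z'$.

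- If $z$ or $z'$ has mass at $a_0$, its length is at least
$$2\|z'-z\|_1\ge2\sum_v(h(v)-1)(z'_v-z_v)=2(h(z')-h(z)).$$
Equality forces the coordinates at $a_1,\dots,a_m$ to be constant and the $b$-coordinates to be nondecreasing.
- Otherwise its length is at least
$$\|z'-z\|_1\ge\sum_{v\ne a_0}(2h(v)-3)(z'_v-z_v)=2(h(z')-h(z)).$$
Equality again forces the $b$-coordinates to be nondecreasing.

Since $2(h(y)-h(x))=2+2x_0$, this number is the distance, and equality holds on every segment of a shortest chain.

Fix $0<\eta<x_0-n/(n+1)$. On the polygonal path of a shortest chain, consider the first point with $a_0$-coordinate $\eta$. Its coordinates at $a_1,\dots,a_m$ are still positive. Its $b$-coordinates are at most $1/(n+1)$ and sum to more than $n/(n+1)$, so they are all positive. Hence no shortest chain stays in $\mathrm{sk}_{m+n}S$. By Corollary 3.3 (2), applied to this skeleton, the distance there is strictly larger. $\square$

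### 3.2 Small Balls

**Lemma 3.5:** Let $p=[s,x]$ be in normal form with $a=\|s\|>0$, and let $0<r\le2a\min_ix_i$. If $d(p,[t,y])<r$, then $s\in\langle t\rangle$. If moreover $t=s$, then $a\|x-y\|_1<r$.

**Proof:** Theorem 3.2 provides $\mu$ and a sequence of moves of total cost less than $r$. Let $J_l$ be the set of tokens untouched by the first $l$ moves. We show by induction that these moves cost at least $2a(1-\mu(J_l))$.

Suppose this holds for $l$. Then $1-\mu(J_l)<\min_ix_i$, so $J_l$ contains a token $(i,j)$ for every $i$. Let $\nu$ be the normalized restriction of $\mu$ to $J_l$. The point $[u,c_*\nu]$ depends only on the configuration $[u;c]$, and the first $l$ moves do not change it. Initially it is $[s,\mathrm{pr}_{1*}\nu]$, whose carrier is $s$. Hence $s\in\langle u\rangle$ for every representative $(u,c)$ of the $l$th configuration. The next move therefore takes place in a simplex of norm at least $a$, which completes the induction.

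For the last configuration, the same argument gives $s\in\langle t\rangle$ and $[s,\mathrm{pr}_{1*}\nu]=[t,\mathrm{pr}_{2*}\nu]$. If $t=s$, the two marginals of $\nu$ agree by Remark 2.4 (1). Thus $\|x-y\|_1\le2(1-\mu(J_l))<r/a$. $\square$

**Corollary 3.6:** We have $d(p,S_0)=0$ if and only if $\|p\|=0$. Moreover, $d$ separates points if and only if $d_{\mathrm{gr}}$ separates vertices and all nondegenerate simplices of positive dimension have positive norm.

**Proof:** We always have $d(p,S_0)\le2\|p\|$. If $\|p\|>0$, the ball in Lemma 3.5 contains no vertex. This proves the first claim.

The conditions in the second claim are necessary by the first claim and Corollary 3.3 (3). Assume they hold, and let $d(p,q)=0$. If both points are vertices, then $p=q$. If $p$ is not a vertex, then neither is $q$. By Lemma 3.5, each carrier lies in the simplicial subset generated by the other. The carriers therefore agree, and the second part of that lemma gives $p=q$. $\square$

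## 4 The Homotopy Type of the Metric Realization

A small ball in $R(S)$ can meet simplices of unbounded dimension and norm, and it can contain entire cells. Radial deformations are therefore not available. We deform points by deleting a small part of their mass instead.

### 4.1 Deleting Mass

We first need a way of deleting mass that respects identifications. Following Besser [2] and Drinfeld [6], we view a point of a simplex as a partition of the unit interval. For $x\in\Delta^n$ put
$$\kappa_i(x)=x_0+\dots+x_{i-1}\quad(0\le i\le n+1),\qquad I_i(x)=[\kappa_i(x),\kappa_{i+1}(x)).$$
Let $\mathcal D$ be the convex set of measurable functions $\phi:[0,1]\to[0,1]$ with $\int\phi\ge\frac12$. For $\phi\in\mathcal D$ define $x\cdot\phi\in\Delta^n$ by
$$(x\cdot\phi)_i=\int_{I_i(x)}\phi\ \Big/\int_0^1\phi .$$
For monotone $\theta$, the interval $I_j(\theta_*x)$ is the union of the $I_i(x)$ with $\theta(i)=j$. Hence $[s,x]\cdot\phi:=[s,x\cdot\phi]$ is well defined. We have $p\cdot1=p$ and $\|p\cdot\phi\|\le\|p\|$. The bound $\int\phi\ge\frac12$ gives
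$$\|x\cdot\phi-x\cdot\psi\|_1\le4\|\phi-\psi\|_{L^1},\tag{1}$$
$$\|x\cdot\phi-y\cdot\phi\|_1\le4\sum_{i=1}^n|\kappa_i(x)-\kappa_i(y)|\le2n\|x-y\|_1.\tag{2}$$

There is no canonical choice of the mass to delete. Over a parameter space of dimension $k$, however, we can arrange that at most $k+1$ local choices overlap, and then delete all of them.

**Proposition 4.1:** Let $a>0$, and let $G$ be a simplicial subset with $S^{<a}\subseteq G\subseteq S^{\le a}$. Let $K$ be a compact metric space of covering dimension at most $k$, and let $0<\delta\le a/(2k+2)$. Suppose that $f:K\to|S|$ is CW-continuous and that $d(f(z),|G|)\le\delta$ for all $z$.

Then there is a CW-continuous homotopy $F$ from $f$ to a map into $|G|$ such that
$$d(F(z,\tau),f(z))\le9(k+1)\delta\quad\text{and}\quad\|F(z,\tau)\|\le\|f(z)\|\qquad\text{for all }z,\tau.$$

**Proof:** *1. The mass to be deleted.* Put $G_0=G$ and $G_j=S^{\le2^ja}$ for $j\ge1$. In analogy with Drinfeld's metric [6], define
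$$m_j[s,x]=\min\{1-x(A)\;:\;s|_A\in G_j\}.$$
Admissible sets $A$ exist because $G_j$ contains all vertices. If $A$ is admissible for $\theta^*s$, then $\theta(A)$ is admissible for $s$. If $A$ is admissible for $s$, then $\theta^{-1}(A)$ is empty or admissible for $\theta^*s$. Hence $m_j$ respects identifications.

On a simplex $s$, the function $m_j$ is $\frac12$-Lipschitz for the $\ell_1$ metric, and it vanishes unless $2^ja\le\|s\|$. These values of $2^ja$ sum to at most $2\|s\|$. So $\sum_j2^ja\,m_j$ is non-expansive on $R(S)$. It vanishes on $|G|$, and therefore
$$\sum_{j\ge0}2^ja\,m_j(f(z))\le\delta\qquad\text{for all }z\in K.\tag{3}$$

*2. Local choices.* Choose a finite $T\subseteq S$ with $f(K)\subseteq|T|$, and $J\ge1$ with $T\subseteq G_J$. Let $d'$ be the distance on $|T|$ for the constant norm $2^Ja$. Then $d\le d'$. By Corollary 3.6 and compactness, $d'$ induces the CW topology. By (2), the maps $p\mapsto p\cdot\phi$ are $d'$-Lipschitz with a constant independent of $\phi$. Together with (1), this shows that $|T|\times\mathcal D\to|T|$ is CW-continuous, where $\mathcal D$ has the $L^1$ topology.

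By Remark 2.4 (3) and compactness, there is $0<\gamma\le\delta/4$ such that the open $\gamma$-neighborhood $W$ of $|T\cap G|$ in $(|T|,d')$ deforms into $|T\cap G|$, moving points by at most $\delta/2$ and without increasing norms.

Choose a finite open cover $(O_l)$ of $K$ in which each point lies in at most $k+1$ sets, and points $z_l\in O_l$. Take the cover so fine that
$$d'(f(z)\cdot\phi,\;f(z_l)\cdot\phi)<\gamma\qquad\text{for all }z\in O_l,\ \phi\in\mathcal D.\tag{4}$$
Dividing a subordinate partition of unity by its pointwise maximum gives continuous functions $\chi_l:K\to[0,1]$ that vanish outside $O_l$ and satisfy $\max_l\chi_l=1$.

Write $f(z_l)=[s_l,x_l]$ with $s_l\in T$. For $0\le j\le J$, choose a set $A_{l,j}$ attaining $m_j(f(z_l))$, taking all vertices for $j=J$. Put
$$N_{l,j}=\bigcup_{i\notin A_{l,j}}I_i(x_l).$$
This set has measure $m_j(f(z_l))$.

*3. The homotopy.* For $0\le j\le J$ define
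$$\phi_{z,j}=\prod_{i=j}^{J}\ \prod_l\big(1-\chi_l(z)\mathbf 1_{N_{l,i}}\big).$$
Then $\phi_{z,0}\le\dots\le\phi_{z,J}=1$, and
$$\|\phi_{z,j+1}-\phi_{z,j}\|_{L^1}\le\sum_{l:\,z\in O_l}m_j(f(z_l)).$$
So (3) gives
$$\sum_{j<J}2^ja\,\|\phi_{z,j+1}-\phi_{z,j}\|_{L^1}\le(k+1)\delta.\tag{5}$$
In particular $\|1-\phi_{z,0}\|_{L^1}\le(k+1)\delta/a\le\frac12$, so all these functions lie in $\mathcal D$. Define $\phi_{z,\tau}$ for $\tau\in[0,J]$ by linear interpolation. As $\tau$ decreases from $J$ to $0$, the points $f(z)\cdot\phi_{z,\tau}$ form a CW-continuous homotopy that starts at $f$ and has norm at most $\|f(z)\|$.

Fix $z$ and choose $l$ with $\chi_l(z)=1$. For $\tau\in[j,j+1]$, the function $\phi_{z,\tau}$ vanishes on $N_{l,j+1}$. So $x_l\cdot\phi_{z,\tau}$ is supported in $A_{l,j+1}$, which spans a face of norm at most $2^{j+1}a$. By (1) and (5), for all $\tau\in[0,J]$,
$$d(f(z_l)\cdot\phi_{z,\tau},f(z_l))\le\sum_{j<J}2^{j+1}a\cdot4\|\phi_{z,j+1}-\phi_{z,j}\|_{L^1}\le8(k+1)\delta.$$
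Using (4) twice, we obtain $d(f(z)\cdot\phi_{z,\tau},f(z))\le8(k+1)\delta+2\gamma$.

Finally, $\phi_{z,0}$ vanishes on $N_{l,0}$, so $f(z_l)\cdot\phi_{z,0}\in|T\cap G|$. By (4), $f(z)\cdot\phi_{z,0}\in W$. We finish with the deformation of $W$. The total displacement is at most $8(k+1)\delta+2\gamma+\delta/2\le9(k+1)\delta$. $\square$

### 4.2 Regular Points

**Definition 4.2:**

1. A point $p$ is **regular** if for all $k\ge0$ and $\epsilon>0$ there is $0<\delta\le\epsilon$ such that every CW-continuous map $\mathbb S^k\to B(p,\delta)$ extends to a CW-continuous map $\mathbb D^{k+1}\to B(p,\epsilon)$.
2. For a vertex $v$, let $S(v,r)$ consist of the simplices of norm at most $r$ all of whose vertices $w$ satisfy $d_{\mathrm{gr}}(v,w)\le r$. We call $S$ **tame** if for all $v$, $k\ge0$ and $\epsilon>0$ there is $0<r\le\epsilon$ such that every map $\mathbb S^k\to|S(v,r)|$ is null-homotopic in $|S(v,\epsilon)|$.

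Tameness refers only to ordinary geometric realizations of simplicial subsets of $S$.

**Lemma 4.3:** Every point of positive norm is regular.

**Proof:** Let $p=[s,x]$ be in normal form with $a=\|s\|>0$. Put
$$G=S^{<a}\cup\langle s\rangle,\qquad r=\min(\epsilon,\,2a\min_ix_i),\qquad\delta=\frac{r}{10(k+1)}.$$
Proposition 4.1 deforms every CW-continuous $k$-sphere in $B(p,\delta)$, inside $B(p,r)$, into $|G|\cap B(p,r)$.

Let $t$ be the carrier of a point of this intersection. Lemma 3.5 gives $s\in\langle t\rangle$, so $\|t\|\ge a$. Hence $t\in\langle s\rangle$, and so $t=s$. By the same lemma,
$$|G|\cap B(p,r)=\{[s,y]:a\|x-y\|_1<r\}.$$
This is a convex subset of an open cell, so it is contractible in the CW topology. $\square$

**Lemma 4.4:** All points of $R(S)$ are regular if and only if $S$ is tame.

**Proof:** A point of norm $0$ has the same balls as any vertex of its carrier. By Lemma 4.3 it therefore suffices to consider a vertex $v$. Corollary 3.3 (3) gives
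$$|S(v,r)|\subseteq B(v,5r),\qquad|S^{\le a}|\cap B(v,5a)\subseteq|S(v,4a)|.\tag{6}$$
Fix $k$. For $\delta>0$ put $a=2(k+2)\delta$. Apply Proposition 4.1 with $G=S^{\le a}$ to a CW-continuous map of $\mathbb S^k$ or $\mathbb D^{k+1}$ into $B(v,\delta)$. It deforms the map, inside $B(v,5a)$, into $|S(v,4a)|$.

Let $S$ be tame and $\epsilon>0$. Choose $r\le\epsilon/5$ such that $k$-spheres in $|S(v,r)|$ contract in $|S(v,\epsilon/5)|\subseteq B(v,\epsilon)$. Any $\delta$ with $4a\le r$ then shows that $v$ is regular.

Conversely, let $v$ be regular and $\epsilon>0$. Choose $\delta$ with $4a\le\epsilon$. Choose $r\le a$ such that CW-continuous $k$-spheres in $B(v,5r)$ bound CW-continuous discs in $B(v,\delta)$. Fill a given sphere in $|S(v,r)|$ by such a disc, and deform the disc as above. Norms do not increase, so by (6) the boundary stays in $|S(v,\epsilon)|$. The disc ends in this set as well, so the sphere contracts there. $\square$

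The next lemma is an instance of Lefschetz's method of partial realizations, as used in the theory of retracts [9]. We include the proof because two topologies are involved.

**Lemma 4.5:** Let $U\subseteq R(S)$ be an open set of regular points, and let $\eta:U\to(0,\infty)$ be continuous. Let $P$ be a finite-dimensional, locally finite simplicial complex with a subcomplex $Q$. Let $f:P\to U$ be continuous, with $f|_Q$ CW-continuous.

Then there is a continuous homotopy $F$ in $U$, relative to $Q$, from $f$ to a CW-continuous map, with $d(F(z,\tau),f(z))\le\eta(f(z))$.

**Proof:** All covers below are open covers of $U$ for the topology of $d$. The *star* of a member of a cover is the union of the members that meet it. Since $U$ is pseudo-metrizable, every cover has a star refinement, that is, a cover whose stars refine it. We also use that $P$ has a subdivision subordinate to any given open cover of $P$.

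*Claim.* For every cover $\mathcal U$ there is a refinement $\mathcal U^\flat$ with the following property. Let $Y$ be a complex of convex cells with $\dim Y\le\dim P+1$, and let $Y'$ be a subcomplex containing all vertices. Suppose that a CW-continuous map $g:Y'\to U$ sends $e\cap Y'$ into a member of $\mathcal U^\flat$ for each closed cell $e$. Then $g$ has a CW-continuous extension to $Y$ that sends each closed cell into a member of $\mathcal U$.

To prove the claim, let $Y_j$ be the union of $Y'$ and the $j$-skeleton. Given a cover $\mathcal C_j$, choose a star refinement $\mathcal C'$. By regularity there is a cover $\mathcal C_{j-1}$ such that each of its members lies in a member of $\mathcal C'$ in which all its CW-continuous $(j-1)$-spheres can be filled CW-continuously.

Suppose $g$ is defined on $Y_{j-1}$ and sends each $e\cap Y_{j-1}$ into a member of $\mathcal C_{j-1}$. Fill each missing $j$-cell inside a member of $\mathcal C'$. Then $g(e\cap Y_j)$ lies in a star of $\mathcal C'$, hence in a member of $\mathcal C_j$. Starting from $\mathcal C_{\dim P+1}=\mathcal U$, we can thus take $\mathcal U^\flat=\mathcal C_0$.

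For $i\ge1$, choose a cover $\mathcal U_i$ each of whose stars $Z$ has diameter at most $\min(1/i,\inf_Z\eta)$. Choose star refinements $\mathcal W_i$ of $\mathcal U_i^\flat$ such that $\mathcal W_{i+1}$ refines $\mathcal W_i$. Let $\mathcal V_i$ be a star refinement of $\mathcal W_i$.

Subdivide $P$ so that $f$ sends each simplex into a member of $\mathcal V_i^\flat$. Apply the claim to the restriction of $f$ to $Q$ and the vertices. We obtain a CW-continuous map $f_i$, equal to $f$ on $Q$, such that $f_i(z)$ and $f(z)$ always lie in a common member of $\mathcal W_i$.

Hence $f_i(z)$ and $f_{i+1}(z)$ lie in a common member of $\mathcal U_i^\flat$. After a further subdivision, the same holds for $f_i(e)\cup f_{i+1}(e)$ for every simplex $e$. Apply the claim to
$$Y=P\times[0,1],\qquad Y'=(P\times\{0,1\})\cup(Q\times[0,1]).$$
It gives a homotopy from $f_i$ to $f_{i+1}$ relative to $Q$. The track of $z$ and the point $f(z)$ lie in one star of $\mathcal U_i$, so the track stays within $\min(1/i,\eta(f(z)))$ of $f(z)$. The concatenation of these homotopies converges uniformly to $f$. It therefore extends to the required homotopy between $f_1$ and $f$. $\square$

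### 4.3 Comparison with the Geometric Realization

A space is $LC^\infty$ if, for every $k$, every neighborhood of a point contains a smaller neighborhood whose $k$-spheres all contract in the larger one.

**Theorem 4.6:** For a simplicial normed set $S$, consider the following statements.

- (a) $S$ is tame.
- (b) For every open $U\subseteq R(S)$, the identity $U_{\mathrm{cw}}\to U$ is a weak homotopy equivalence.
- (c) $R(S)$ is $LC^\infty$.

Then (a) holds if and only if (b) and (c) both hold. If $S$ has countably many simplices, then (a) and (b) are equivalent. In particular, $|S|\to R(S)$ is a weak homotopy equivalence for every tame $S$.

**Proof:** Assume (a). By Lemmas 4.4 and 4.5, every continuous disc in $U$ with CW-continuous boundary is homotopic in $U$, relative to its boundary, to a CW-continuous disc. This gives surjectivity and injectivity on all homotopy groups and on path components, so (b) holds.

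Under (b), applied to balls, statement (c) is equivalent to the regularity of all points. With Lemma 4.4 this proves the first equivalence.

Now let $S$ be countable and assume (b). We derive (c) by counting infinite concatenations, an argument familiar from the study of wild fundamental groups (compare [3]). Balls are path connected by the definition of $d$. So fix $p$ and $k\ge1$, and put $B_j=B(p,1/j)$.

The groups $\pi_k(B_j,p)$ are countable. Indeed, by (b) every class is represented in $(B_j\cap|T|)_{\mathrm{cw}}$ for one of countably many finite $T$. Each of these spaces is a separable absolute neighborhood retract (ANR), so it has the homotopy type of a countable CW complex [14].

For $i\ge j$, let $\Gamma_{j,i}$ be the image of $\pi_k(B_i,p)$ in $\pi_k(B_j,p)$. Suppose that these subgroups do not stabilize as $i$ grows. Then there are $j\le i_1<i_2<\cdots$ and based spheres $g_r$ in $B_{i_r}$ with $[g_r]\notin\Gamma_{j,i_{r+1}}$. For a set $A$ of positive integers, let $g_A$ be the concatenation of the $g_r$ with $r\in A$, in increasing order. It is continuous because their images shrink to $p$. If $r$ is the least element of the symmetric difference of $A$ and $A'$, then $[g_A]=[g_{A'}]$ would imply $[g_r]\in\Gamma_{j,i_{r+1}}$. So the classes $[g_A]$ are distinct, which contradicts countability.

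Let $\Gamma_j$ be the stable value of $\Gamma_{j,i}$. The maps $\Gamma_{j+1}\to\Gamma_j$ are surjective. A class in $\Gamma_j$ is therefore represented by based spheres $h_i$ in $B_i$, for $i\ge j$, with based homotopies from $h_i$ to $h_{i+1}$ inside $B_i$. Their concatenation converges uniformly to the constant map. Hence $\Gamma_j$ is trivial, which is (c). $\square$

**Corollary 4.7:** Suppose that for every vertex $v$ and every $n\ge1$, the norms of the nondegenerate $n$-simplices with vertex $v$ have a positive lower bound. Then $d$ separates points and $|S|\to R(S)$ is a weak homotopy equivalence. If $S$ is finite-dimensional, it is a homotopy equivalence.

**Proof:** The bound for $n=1$ shows that each vertex has positive distance from the set of all other vertices. So $d$ separates points by Corollary 3.6. Given $k$, for small $r$ the set $S(v,r)$ has only one vertex and no nondegenerate simplices of dimensions $1,\dots,k$. Its realization is $k$-connected, so $S$ is tame.

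Let $S$ be finite-dimensional. For $n,j\ge1$, consider the points $[s,x]$ for which $s$ is a nondegenerate $n$-simplex, $\|s\|\ge1/j$, and all $x_i\ge1/j$. For fixed $s$ they form a compact set of dimension at most $n$. By Lemma 3.5, the sets for different $s$ have distance at least $2/j^2$. Their union is therefore closed and has covering dimension at most $n$.

These countably many unions and the closed discrete set $S_0$ cover $R(S)$. By the countable sum theorem, $R(S)$ is finite-dimensional. A finite-dimensional metrizable $LC^\infty$ space is an ANR [9, Chapter V], and an ANR has the homotopy type of a CW complex [14]. Whitehead's theorem completes the proof. $\square$

**Example 4.8:** Neither hypothesis of Corollary 4.7 can be dropped.

1. Let $S$ have one vertex and one loop of norm $1/j$ for each $j\ge1$. Then $R(S)$ is the Hawaiian earring. Its fundamental group is uncountable, whereas that of $|S|$ is countable.
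2. Let $S=\bigvee_{n\ge1}\Delta[n]/\partial\Delta[n]$ have constant norm $1$. Every point of $\Delta^n$ lies within $2/(n+1)$ of the boundary. The spheres therefore shrink to the base point, and $R(S)$ is compact. If it had the homotopy type of a CW complex, its identity would factor up to homotopy through a finite complex. But Corollary 4.7 gives $H_n(R(S))\cong\mathbb Z$ for all $n$. So $R(S)$ is not homotopy equivalent to any CW complex.

Simplices of norm $0$, that is, of membership strength $1$, do occur in UMAP. The next result allows them. It covers all finite fuzzy simplicial sets in the sense of [17, Section 4.5].

**Corollary 4.9:** Let every $S_n$ be finite. Let $\bar S$ be obtained by collapsing each connected component of $S^{\le0}$ to a vertex. Then $R(S)\to R(\bar S)$ is a homotopy equivalence, and $|\bar S|\to R(\bar S)$ is a weak homotopy equivalence.

**Proof:** The norm descends to $\bar S$, and $\bar S$ satisfies the first hypothesis of Corollary 4.7. Segments in $\bar S$ lift to $S$, and points with the same image have distance $0$. So $R(S)\to R(\bar S)$ is a distance-preserving surjection. Any section of it is a homotopy inverse. $\square$

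## 5 The Realization of the Singular Nerve

In this section $M$ is an arbitrary extended pseudo-metric space and $S=\mathrm{Sing}(M)$. This simplicial normed set need not be tame. We apply the results of Section 4 away from the vertices, with estimates that shrink as the vertices are approached.

### 5.1 The Length Space and Subdivision

Let $M_{\mathrm{len}}$ be the set $M$ in which the distance of two points is the infimum of all $L>0$ such that a non-expansive path $[0,L]\to M$ joins them. For a metric space this is the usual induced length metric. Let $\iota:M_{\mathrm{len}}\to R(S)$ send a point to the corresponding vertex.

**Lemma 5.1:** The map $\iota$ preserves distances, the map $\mathrm{ev}:R(S)\to M_{\mathrm{len}}$ is non-expansive, and $\mathrm{ev}\circ\iota=\mathrm{id}$.

**Proof:** The simplex $\Delta^1$ is isometric to $[0,2]$. So a non-expansive path on $[0,L]$ is an edge of norm at most $L/2$. Conversely, an edge path of total norm $c$ gives a non-expansive path on $[0,L]$ for every $L>2c$. Hence the distance of $M_{\mathrm{len}}$ is $2d_{\mathrm{gr}}$, which equals $d$ by Corollary 3.3 (3).

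Restricting a simplex $\sigma$ to the segment from $x$ to $y$ gives an edge of norm at most $\frac12\|\sigma\|\,\|x-y\|_1$. Thus $\mathrm{ev}$ is non-expansive. The last claim is immediate. $\square$

We next move each point to its evaluation through finer and finer simplices. We use the edgewise subdivision [7], written as a rounding procedure, because it respects degeneracies.

**Lemma 5.2:** There is a continuous map $H:|S|\times[1,\infty]\to R(S)$, where $|S|$ has the CW topology, such that
$$H(p,1)=p,\qquad H(p,\infty)=\iota\,\mathrm{ev}(p),\qquad d(H(p,\tau),\iota\,\mathrm{ev}(p))\le2\|p\|.$$

**Proof:** Let $g:[0,1)\to\Delta^n$ be a step function with values $v_0,\dots,v_k$ on consecutive half-open intervals of lengths $\lambda_0,\dots,\lambda_k$. Let $\alpha:\Delta^k\to\Delta^n$ be the affine map with vertices $v_i$. For $\sigma\in S_n$ put
$$\sigma\{g\}=[\sigma\circ\alpha,\lambda].$$
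Splitting an interval corresponds to a degeneracy, and omitting an empty interval corresponds to a face. So this point depends only on $\sigma$ and $g$. Moreover $(\theta^*\sigma)\{g\}=\sigma\{\theta_*\circ g\}$ whenever the left side is defined.

The Lipschitz constant of $\alpha$ is $\frac12\max\|v_i-v_j\|_1$. Suppose that all $v_i$ lie within $r$ of a point $x$. Adjoining $x$ as a further vertex gives a simplex of $S$ of norm at most $\|\sigma\|\min(1,r)$. Hence
$$d(\sigma\{g\},\iota\sigma(x))\le2\|\sigma\|\min(1,r).\tag{7}$$

For $x\in\Delta^n$ and an integer $m\ge1$, define a step function $g_{x,m}$ by
$$\kappa_i(g_{x,m}(\xi))=\frac{\lceil m\kappa_i(x)-\xi\rceil}{m},\qquad\xi\in[0,1).$$
The rounding is monotone and fixes $0$ and $1$, so the values lie in $\Delta^n$. They are within $2n/m$ of $x$. Each $\kappa_j\circ\theta_*$ is one of the functions $\kappa_i$, so $g_{\theta_*x,m}=\theta_*\circ g_{x,m}$. On $I_i(x)$, the value of $g_{x,1}$ is the $i$th vertex, so $\sigma\{g_{x,1}\}=[\sigma,x]$.

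For $0<\beta<1$, let $g_{x,m+\beta}$ run through $g_{x,m}$ on $[0,1-\beta)$ and then through $g_{x,m+1}$ on $[1-\beta,1)$, both affinely reparametrized. Put
$$H([\sigma,x],\tau)=\sigma\{g_{x,\tau}\}\quad(\tau<\infty),\qquad H([\sigma,x],\infty)=\iota\sigma(x).$$
This respects identifications. The required bound is (7), applied to the carrier.

It suffices to check continuity on $\Delta^n\times[1,\infty]$ for each $\sigma$. Cover $\Delta^n$ by finitely many closed sets on which $m\kappa_i(x)=k_i+f_i(x)$, with fixed integers $k_i$ and with the numbers $f_i(x)\in[0,1]$ in a fixed weak order. On such a set,
$$\lceil m\kappa_i(x)-\xi\rceil=k_i+\mathbf 1_{\{f_i(x)>\xi\}}.$$
So $g_{x,m}$ runs through a fixed list of values, on intervals whose lengths depend continuously on $x$. Intersect these sets for $m$ and $m+1$. On each intersection and for $\tau\in[m,m+1]$, we have $H=[\sigma\circ\alpha,\lambda(x,\tau)]$ with $\alpha$ fixed and $\lambda$ continuous.

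Finally, (7) with $r=2n/m$ shows uniform convergence to $\iota\circ\sigma$ as $\tau\to\infty$. This limit is continuous by Lemma 5.1. $\square$

### 5.2 The Counit

**Theorem 5.3:** For every extended pseudo-metric space $M$, the isometric embedding and the non-expansive retraction
$$M_{\mathrm{len}}\xrightarrow{\ \iota\ }R(\mathrm{Sing}(M))\xrightarrow{\ \mathrm{ev}\ }M_{\mathrm{len}}$$
are weak homotopy equivalences. Consequently, the counit $R(\mathrm{Sing}(M))\to M$ is a weak homotopy equivalence if and only if the identity $M_{\mathrm{len}}\to M$ is one. This holds for every length space.

**Proof:** Since $\mathrm{ev}\circ\iota=\mathrm{id}$, and since every point is joined to a vertex by a path, it suffices to prove the following. Every continuous map $f:\mathbb S^k\to R(S)$ is homotopic, relative to $f^{-1}(S_0)$, to a map into $S_0$.

The function $\rho(z)=d(f(z),S_0)$ is finite and continuous. The open set $O=\{\rho>0\}\subseteq\mathbb S^k$ has a locally finite triangulation of dimension at most $k$. Call a homotopy $F$ on $O$ *controlled* if there is a constant $C$ with
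$$d(F(z,\tau),f(z))\le C\rho(z)\qquad\text{for all }z,\tau.$$
We use the same word for maps, and we construct three controlled homotopies.

*1. Making the map CW-continuous.* By Corollary 3.6 and Lemma 4.3, the set $U=\{p:d(p,S_0)>0\}$ consists of regular points. Lemma 4.5 with $\eta=d(-,S_0)$ gives a controlled homotopy from $f|_O$ to a CW-continuous map.

*2. Making the norms small.* For $i\in\mathbb Z$, consider the compact sets
$$K_i=\{2^i\le\rho\le2^{i+1}\}\ \subseteq\ K_i'=\{2^{i-1}\le\rho\le2^{i+2}\}.$$
They have dimension at most $k$. The $K_i$ cover $O$, and the $K_i'$ form a locally finite family in $O$. Within each residue class of $i$ modulo $4$, the $K_i'$ are disjoint. Choose continuous functions $\chi_i:O\to[0,1]$ that equal $1$ on $K_i$ and vanish unless $2^{i-1}<\rho<2^{i+2}$.

Let $g:O\to|S|$ be CW-continuous and controlled with constant $C$. On $K_i'$ we have
$$d(g(z),S_0)\le\delta_i:=(C+1)2^{i+2}\le8(C+1)\rho(z).$$
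Apply Proposition 4.1 to $g|_{K_i'}$ with $\delta=\delta_i$, $a=a_i:=(2k+2)\delta_i$ and $G=S^{\le a_i}$. This gives homotopies $F_i$, which we parametrize by $[0,1]$.

For $i$ in one residue class, use $F_i(z,\tau\chi_i(z))$ on $K_i'$, and keep $g$ fixed elsewhere. The resulting homotopy is CW-continuous and controlled, and its norms are at most $\|g(z)\|$. On the sets $K_i$ of this residue class, its final map has norm at most $a_i\le16(k+1)(C+1)\rho(z)$.

Perform this construction for the four residue classes in turn. Later rounds preserve the norm bounds of earlier ones. We obtain a controlled CW-continuous map $g$ with $\|g(z)\|\le C'\rho(z)$ on all of $O$, for some constant $C'$.

*3. Subdividing.* By Lemma 5.2, the homotopy $H(g(z),\tau)$ is continuous and stays within $4\|g(z)\|$ of $g(z)$. It is therefore controlled, and it ends in $S_0$.

Concatenate the three homotopies, and extend the result $F$ by $F(z,\tau)=f(z)$ for $z\notin O$. If $\rho(z_0)=0$, then
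$$d(F(z,\tau),f(z_0))\le C\rho(z)+d(f(z),f(z_0))$$
for a constant $C$. The right side tends to $0$ as $z\to z_0$. So $F$ is continuous on the whole sphere, and it is stationary on $f^{-1}(S_0)$.

The final map $f'$ takes values of norm $0$. By Lemma 5.2, it has pointwise distance $0$ from $\iota\circ\mathrm{ev}\circ f'$. Jumping to this map completes the homotopy. $\square$

**Remark 5.4:** Theorem 5.3 fails with $|\mathrm{Sing}(M)|$ in place of $R(\mathrm{Sing}(M))$. The first Heisenberg group with its Carnot–Carathéodory metric is a length space $M$ homeomorphic to $\mathbb R^3$, and its Lipschitz fundamental group is nontrivial [4]. This group is $\pi_1|\mathrm{Sing}(M)|$, since the Lipschitz simplices form a Kan complex. Nevertheless $R(\mathrm{Sing}(M))$ is weakly contractible. The norms thus carry topological information that the underlying simplicial set lacks.

## 6 Discussion

We close by relating the results to the claims about UMAP examined in [17, Section 5.4].

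1. **Manifolds.** For a Riemannian manifold $\mathcal M$, Theorem 5.3 gives a precise sense in which the singular nerve captures $\mathcal M$. Its metric realization has the weak homotopy type of $\mathcal M$, and its vertices carry exactly the geodesic distance.

2. **Finite data.** The finite realization used in [12] is the vertex set with the distance $d_{\mathrm{gr}}$ (see [10]). By Corollary 3.3, it sits isometrically in $R(S)$ up to the factor $2$. The higher simplices that it forgets are exactly what the remaining distances and the homotopy type of $R(S)$ depend on. By Corollary 4.9, the weak homotopy type depends only on the underlying simplicial set and on which simplices have membership strength $1$.

3. **What remains open.** We do not know whether $\iota$ in Theorem 5.3 is always a homotopy equivalence. Example 4.8 shows that metric realizations need not have CW homotopy type, so Whitehead's theorem does not settle this. Our results concern the adjunction, and they make no claim about the embedding computed by UMAP's optimization step.

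## References

[1] L. S. Barth, F. Fahimi, P. Joharinad, J. Jost, J. Keck, T. J. Mikhail. *Fuzzy simplicial sets and their application to geometric data analysis.* arXiv:2406.11154.

[2] A. Besser. *A simple approach to geometric realization of simplicial and cyclic sets.* arXiv:math/0305254.

[3] J. W. Cannon, G. R. Conner. *On the fundamental groups of one-dimensional spaces.* Topology Appl. 153 (2006).

[4] N. DeJarnette, P. Hajłasz, A. Lukyanenko, J. T. Tyson. *On the lack of density of Lipschitz mappings in Sobolev spaces with Heisenberg target.* Conform. Geom. Dyn. 18 (2014).

[5] C. H. Dowker. *Topology of metric complexes.* Amer. J. Math. 74 (1952).

[6] V. Drinfeld. *On the notion of geometric realization.* arXiv:math/0304064.

[7] H. Edelsbrunner, D. R. Grayson. *Edgewise subdivision of a simplex.* Discrete Comput. Geom. 24 (2000).

[8] A. Hatcher. *Algebraic Topology.* Cambridge University Press, 2002.

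[9] S.-T. Hu. *Theory of Retracts.* Wayne State University Press, 1965.

[10] J. F. Jardine. *Metric spaces and homotopy types.* arXiv:2012.09026.

[11] I. Marin. *Randomized simplicial sets.* arXiv:2210.00559.

[12] L. McInnes, J. Healy, J. Melville. *UMAP: Uniform Manifold Approximation and Projection for Dimension Reduction.* arXiv:1802.03426.

[13] J. Milnor. *The geometric realization of a semi-simplicial complex.* Ann. of Math. 65 (1957).

[14] J. Milnor. *On spaces having the homotopy type of a CW-complex.* Trans. Amer. Math. Soc. 90 (1959).

[15] A. Mole. *Extending a metric on a simplicial complex.* arXiv:1309.0981.

[16] D. I. Spivak. *Metric realization of fuzzy simplicial sets.* Unpublished draft, 2009.

[17] D. Wegmann. *The Theory behind UMAP?* arXiv:2603.03375.
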